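# Dual Block-Coordinate Forward-Backward Algorithm with Irregular Schedules: Sharp Conditions for the Convergence of the Dual Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximity operator of a sum of convex functions composed with linear operators is often computed by updating one block of dual variables at a time. Abboud et al. proved the convergence of such an algorithm for semi-algebraic functions and a quasi-cyclic rule, assuming among other things a qualification condition and bounded dual iterates. We determine exactly which block orders and step sizes can be used, in finite dimension and for positive step sizes that stay uniformly below 2. Call *sweep* a shortest run of iterations in which the step sizes given to each block add up to at least one, and let $T_k$ be the sum of all step sizes over the first $k$ sweeps. The dual iterates converge to a solution for every convex problem having a dual solution if and only if $T_k=O(k)$. They do so for every semi-algebraic convex problem having a dual solution if and only if $T_k=k^{1+o(1)}$. Under either condition, and for the corresponding class of functions, the dual path has finite length when a dual solution exists, and the primal iterates converge whenever the problem is feasible.

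**Keywords** Proximity operator · Duality · Block-coordinate approach · Selection rule · Finite length · Semi-algebraic functions

## 1 Introduction

Variational models in signal and image restoration usually combine several nonsmooth terms, each acting through its own linear operator. A proximal method applied to such a model needs the proximity operator of their sum, which seldom has a closed form. Duality provides an inner solver that handles the terms separately. In the dual block-coordinate forward-backward algorithm of Abboud, Chouzenoux, Pesquet, Chenot and Laborelli [1], each iteration involves only one of the composite terms. These terms may have very different costs, so it is useful to know how unevenly they can be activated.

The answer in [1, Proposition 1] rests on the Kurdyka–Łojasiewicz analysis of [7]. The primal and dual sequences converge if every block is activated in every window of a fixed length and the step sizes lie in $[\varepsilon,2-\varepsilon]$. The functions must be semi-algebraic and satisfy a qualification condition, the conjugates of the composite terms must be continuous on their domains, and the dual sequence is assumed to be bounded.

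Among deterministic approaches, the closest results concern Dykstra's algorithm, in which the linear operators are identities. Its primal iterates converge without qualification condition [6, 10]. Noncyclic orders are studied in [11], and general convex functions with sweeps of bounded length in [13]. For successive projections, cycles of slowly growing length were allowed by Tseng [17]. Wang and Pong [19] treat indicator functions composed with linear operators, in cyclic order. Under a qualification condition they show that the distance to the dual solution set vanishes without any boundedness assumption, and they obtain rates under further geometric hypotheses. Park [14] identifies the sharp contraction factor of the dual objective for the cyclic Dykstra algorithm. In the stochastic setting, the iterates converge almost surely under independent, identically distributed activations [8]. To our knowledge, none of these works gives a necessary and sufficient condition on the selection rule.

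The main contribution of this paper is such a condition. It covers all orders and all step sizes in $]0,2-\varepsilon]$, in finite dimension, and involves only the sum $T_k$ of the step sizes over the first $k$ sweeps (Definition 2).

- The dual iterates converge to a solution for all convex problems with a dual solution if and only if $T_k=O(k)$.
- They do so for all semi-algebraic convex problems with a dual solution if and only if $T_k=O(k^{1+\eta})$ for every $\eta>0$.

Thus semi-algebraicity allows precisely a subpolynomial growth of the mean duration of a sweep. Each sufficiency statement contains [1, Proposition 1], and neither needs boundedness, continuity or qualification assumptions. The necessity statements provide a convex counterexample for *every* schedule that violates the condition.

Section 2 sets out the problem. Section 3 describes the algorithm and its schedules. Section 4 proves sufficiency and convergence rates, Sect. 5 proves necessity, and Sect. 6 concludes.

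## 2 Problem Statement

### 2.1 Optimization Background

We follow the notation of [2]. In particular, $\Gamma_0(\mathbb R^N)$ is the class of proper lower-semicontinuous convex functions on $\mathbb R^N$, $\psi^*$ is the conjugate of $\psi$, and $\iota_E$ is the indicator function of $E$. We write $s_+=\max\{s,0\}$.

**Definition 1** A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semi-algebraic if its epigraph is.

By the Tarski–Seidenberg theorem [3], this property is preserved by sums, linear changes of variables, conjugation, and partial infima or suprema. We will use three further classical facts.

**(F1)** All nonempty sublevel sets of a function in $\Gamma_0(\mathbb R^M)$ have the same recession cone. This cone contains every limit of $y_i/\|y_i\|$, where the $y_i$ lie in one sublevel set and $\|y_i\|\to+\infty$ [15, Theorems 8.2 and 8.7].

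**(F2)** A semi-algebraic function $\omega:[0,+\infty[\to\mathbb R$ is either eventually zero or asymptotic to $cR^{a}$ as $R\to+\infty$, with $c\ne0$ and $a\in\mathbb Q$ [18].

**(F3)** Let $E$ be a closed semi-algebraic set, and let $\psi_1,\psi_2:E\to\mathbb R$ be continuous and semi-algebraic, with $\psi_2^{-1}(0)\subset\psi_1^{-1}(0)$. Then there exist $C>0$, $a\geq0$ and $\beta\in]0,1]$ such that $|\psi_1(z)|\le C(1+\|z\|)^a|\psi_2(z)|^\beta$ on $E$ [3, Proposition 2.6.2 and Theorem 2.6.6].

### 2.2 Minimization Problem

Let $f\in\Gamma_0(\mathbb R^N)$ and, for $j\in\{1,\dots,J\}$, let $h_j\in\Gamma_0(\mathbb R^{M_j})$ and $A_j\in\mathbb R^{M_j\times N}\setminus\{0\}$. Set $M=\sum_jM_j$, let $A$ be obtained by stacking the $A_j$, and let $h(y)=\sum_jh_j(y^j)$. Given $\tilde x\in\mathbb R^N$, we seek

$$\hat x=\operatorname{prox}_g(\tilde x)=\underset{x\in\mathbb R^N}{\operatorname{argmin}}\;g(x)+\tfrac12\|x-\tilde x\|^2,\qquad g=f+h\circ A. \tag{1}$$

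The following assumption is in force throughout.

**Assumption 1** $\operatorname{dom}g\neq\emptyset$.

The dual problem consists in minimizing

$$\Phi(y)=\varphi(\tilde x-A^\top y)+\sum_{j=1}^Jh_j^*(y^j),\qquad \varphi=\big(f+\tfrac12\|\cdot\|^2\big)^*. \tag{2}$$

The gradient $\nabla\varphi=\operatorname{prox}_f$ is nonexpansive. We set $\Phi_*=\inf\Phi$ and $S=\operatorname{Argmin}\Phi$. The qualification condition of [1] is

$$\operatorname{ri}(A(\operatorname{dom}f))\cap\operatorname{ri}(\operatorname{dom}h)\neq\emptyset. \tag{3}$$

It implies Assumption 1 and $S\ne\emptyset$. We do not assume it. The next estimate is standard (see [10, 13] for Dykstra's algorithm).

**Lemma 1** *The value $\Phi_*$ is finite and, for every $y\in\mathbb R^M$,*

$$\tfrac12\|\operatorname{prox}_f(\tilde x-A^\top y)-\hat x\|^2\le\Phi(y)-\Phi_*.$$

*Proof* Let $V(u)=\min_x f(x)+h(Ax+u)+\frac12\|x-\tilde x\|^2$. This function is convex and proper. Since $f$ and $h$ have affine minorants, the minimizers stay bounded when $u$ is bounded and $V(u)$ is bounded above. Hence $V$ is lower-semicontinuous. A direct computation gives $V^*=\Phi-\frac12\|\tilde x\|^2$, and $V(0)=V^{**}(0)$ gives $\Phi(y)-\Phi_*=V^*(y)+V(0)$. Moreover,

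$$V^*(y)=h^*(y)-\min_x\big(f(x)+\langle y\mid Ax\rangle+\tfrac12\|x-\tilde x\|^2\big).$$

The function minimized here is 1-strongly convex, with minimizer $\operatorname{prox}_f(\tilde x-A^\top y)$. Comparing its minimum with its value at $\hat x$, and using $h^*(y)+h(A\hat x)\ge\langle y\mid A\hat x\rangle$, yields the result. ∎

## 3 Optimization Method

### 3.1 Algorithm and Schedules

Let $B_j\succeq A_jA_j^\top$ be symmetric positive definite matrices, and set $\|\cdot\|_{B_j}^2=\langle\cdot\mid B_j\cdot\rangle$. By Moreau's decomposition, [1, Algorithm (34)] takes the following form.

**Dual Block FB Algorithm.** Let $y_0\in\mathbb R^M$. For $n=0,1,\dots$

$$\begin{cases}x_n=\operatorname{prox}_f(\tilde x-A^\top y_n)\\[2pt] y_{n+1}^{j_n}=\underset{u}{\operatorname{argmin}}\;h_{j_n}^*(u)-\langle A_{j_n}x_n\mid u\rangle+\dfrac1{2\gamma_n}\|u-y_n^{j_n}\|_{B_{j_n}}^2\\[2pt] y_{n+1}^j=y_n^j\quad(j\neq j_n).\end{cases} \tag{4}$$

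An *instance* is a choice of the dimensions, of the data in (1), of the matrices $B_j$, and of $y_0$. It is semi-algebraic if $f$ and all the $h_j$ are.

**Definition 2** A *schedule* is a sequence $(j_n,\gamma_n)_{n\in\mathbb N}$ in $\{1,\dots,J\}\times\,]0,2-\varepsilon]$, for some $\varepsilon\in]0,1]$. The *weight* of block $j$ on the integer interval $[a,b[$ and the *elapsed time* are

$$\tau_j(a,b)=\sum_{a\le n<b,\;j_n=j}\gamma_n,\qquad t_n=\sum_{l<n}\gamma_l.$$

Let $n_0=0$, and let $n_k$ be the least $n>n_{k-1}$ such that $\tau_j(n_{k-1},n)\ge1$ for every $j$. The interval $[n_{k-1},n_k[$ is the $k$th *sweep*. We set $T_k=t_{n_k}$, and $T_k=+\infty$ if the $k$th sweep is never completed.

Note that $T_k\ge k$. We will consider the conditions

$$T_k=O(k), \tag{L}$$

$$(\forall\eta>0)\quad T_k=O(k^{1+\eta}). \tag{P}$$

*Remark 1*

1. If $[0,n[$ contains $k$ disjoint intervals, each giving weight at least one to every block, then $n_k\le n$. Hence the quasi-cyclic rule of [1], with $\gamma_n\ge\varepsilon$, satisfies (L).
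2. Condition (L) allows very long gaps. It holds if $\gamma_n\equiv1$ and the order on $[2^m,2^{m+1}[$ is cyclic for even $m$ and arbitrary for odd $m$.
3. If the $k$th sweep has a duration of order $\log k$, then (P) holds and (L) fails.

### 3.2 Descent Estimates

Replace $y^j$ by $B_j^{1/2}y^j$, $A_j$ by $B_j^{-1/2}A_j$, and $h_j$ by $h_j\circ B_j^{1/2}$. This preserves $x_n$, the dual values and semi-algebraicity. We may therefore assume in the proofs that $B_j=I$ and $\|A_j\|\le1$.

Every block is activated in the first sweep, so $\Phi(y_n)$ is finite for $n\geq n_1$. For $n_1\le a\le b$, define

$$\ell(a,b)=\sum_{a\le n<b}\|y_{n+1}-y_n\|,\qquad \rho(a,b)=\Big(\frac2\varepsilon(t_b-t_a)\big(\Phi(y_a)-\Phi(y_b)\big)\Big)^{1/2}.$$

**Lemma 2** *The sequence $(\Phi(y_n))_{n\ge n_1}$ is nonincreasing and $\ell(a,b)\le\rho(a,b)$. If $[a,b[$ is a sweep with $a\ge n_1$ and $\rho=\rho(a,b)$, then*

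$$(\forall z\in\mathbb R^M)\qquad\Phi(y_b)-\Phi(z)\le2\sqrt J\,\rho\,\|z-y_b\|+3\rho^2. \tag{5}$$

*Proof* Write $j=j_n$ and $s_n=y^j_{n+1}-y^j_n$. The optimality condition in (4) is

$$A_jx_n-s_n/\gamma_n\in\partial h_j^*(y_{n+1}^j), \tag{6}$$

so that

$$h_j^*(y_n^j)\ge h_j^*(y_{n+1}^j)-\langle A_jx_n\mid s_n\rangle+\|s_n\|^2/\gamma_n. \tag{7}$$

The descent lemma for $\varphi$ then gives

$$\Phi(y_n)-\Phi(y_{n+1})\ge\Big(\frac1{\gamma_n}-\frac12\Big)\|s_n\|^2\ge\frac{\varepsilon}{2\gamma_n}\|s_n\|^2.$$

Summation and the Cauchy–Schwarz inequality yield $\ell(a,b)\le\rho(a,b)$.

Let $[a,b[$ be a sweep. Since $t_b-t_a\ge1$, we have $\sum_{a\le n<b}\gamma_n\|s_n/\gamma_n\|^2\le\rho^2$. We also have $\|x_n-x_b\|\le\ell(a,b)\le\rho$ for $a\le n\le b$.

Each block $j$ has weight at least one, so it is activated at some $n\in[a,b[$ with $\|s_n/\gamma_n\|\le\rho$. Let $\bar y^j$ be the result of that update. By (6),

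$$A_jx_b+r^j\in\partial h_j^*(\bar y^j)\quad\text{for some }r^j\text{ with }\|r^j\|\le2\rho.$$

Let $\ell_j$ be the length traveled by block $j$ during the sweep. Summing (7) over its later activations in the sweep gives

$$h_j^*(\bar y^j)\ge h_j^*(y_b^j)+\langle A_jx_b\mid\bar y^j-y_b^j\rangle-\rho\ell_j.$$

Since $\|\bar y^j-y_b^j\|\le\ell_j$, the subgradient inequality at $\bar y^j$ implies

$$h_j^*(z^j)\ge h_j^*(y_b^j)+\langle A_jx_b\mid z^j-y_b^j\rangle-2\rho\|z^j-y_b^j\|-3\rho\ell_j.$$

To obtain (5), sum over $j$, use $\sum_j\ell_j\le\rho$, and add the inequality $\varphi(\tilde x-A^\top z)\ge\varphi(\tilde x-A^\top y_b)-\langle Ax_b\mid z-y_b\rangle$. ∎

## 4 Convergence Analysis

### 4.1 A Length Estimate

We first need a geometric tool. The idea of bounding a length by the variation of an integrated support function is due to Manselli and Pucci [12]. It was developed for self-contracted curves in [9], and the resulting bound was applied to the single-block forward-backward method in [4]. Stepanov and Teplitskaya [16] treat arbitrary norms by an inductive argument. Our sequences need not be self-contracted, so we prove the version we require. Its polynomial dependence on the parameter $\Lambda$ is essential under (P).

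**Lemma 3** *For every $d\in\mathbb N$ there exists $p_d\ge0$ with the following property. Let $U$ be a nonempty compact convex subset of the closed unit ball of $\mathbb R^d$, let $F_0:U\to\mathbb R$ be bounded and convex, let $a_1,\dots,a_r$ be affine functions on $\mathbb R^d$, and set $F_i=\max\{F_0,a_1,\dots,a_i\}$. Suppose that $\Lambda\ge2$, $\delta_i>0$ and $u_i\in U$ satisfy*

$$a_i(u_i)\ge F_{i-1}(u_i)+\delta_i\quad(1\le i\le r),\qquad\|\nabla a_i-\nabla a_{i-1}\|\le\Lambda\delta_i\quad(2\le i\le r).$$

*Then $\sum_{i=1}^r\delta_i\le\Lambda^{p_d}\sup_U(F_r-F_0)$.*

*Proof* We use induction on $d$. For $d=0$, the set $U$ is a point and $p_0=0$ works. Let $d\ge1$ and set

$$p=p_{d-1},\qquad\theta=\Lambda^{-p}/4,\qquad\eta=\theta/\Lambda.$$

For $I=\{b+1,\dots,c\}$, define

$$\delta_I=\sum_{i\in I}\delta_i,\qquad U_I=\operatorname{conv}\{u_i:i\in I\},\qquad H_I=\sup_{U_I}(F_c-F_b).$$

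Call $I$ *thin* if there exist a unit vector $e$ and $\xi\in\mathbb R$ such that $|\langle e\mid u\rangle-\xi|\le\eta$ on $U_I$. Singletons are thin.

*Step 1: a thin interval satisfies $\delta_I\le2\Lambda^pH_I$.* Set $\Delta_i=\delta_{b+1}+\dots+\delta_i$. After subtracting $a_{b+1}$ from all the functions, we have $\|\nabla a_i\|\le\Lambda\Delta_i$ for $i\in I$. Let $P$ be the orthogonal projection onto $e^\perp$, and define

$$a_i'(v)=a_i(v+\xi e)+\eta\Lambda\Delta_i,\qquad F'(v)=\inf\{F_b(u):u\in U_I,\ Pu=v\}.$$

The function $F'$ is bounded and convex on $PU_I$. For $u\in U_I$ we have $\|Pu+\xi e-u\|\le\eta$. Hence, for $i\in I$ and $b<l<i$,

$$a_i(u)\le a_i'(Pu)\le a_i(u)+2\eta\Lambda\delta_I,\qquad(a_i'-a_l')(Pu)\ge(a_i-a_l)(u).$$

Also $\nabla a'_i=P\nabla a_i$. Thus $F'$, $(a_i')_{i\in I}$ and $(Pu_i)_{i\in I}$ satisfy the hypotheses in dimension $d-1$, with the same $\delta_i$ and $\Lambda$. It follows that

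$$\delta_I\le\Lambda^p(H_I+2\eta\Lambda\delta_I)=\Lambda^pH_I+\delta_I/2.$$

*Step 2: intervals that have just ceased to be thin.* Suppose that $I\setminus\{c\}$ is thin and $I$ is not. Since $\delta_c\le H_I$, Step 1 gives $\delta_I\le3\Lambda^pH_I$. We can therefore choose $\bar u\in U_I$ and $l\in I$ such that

$$a_l(\bar u)=F_c(\bar u)\ge F_b(\bar u)+\theta\delta_I.$$

The function $G=a_l-F_b$ is concave and, for $i\in I$,

$$G(u_i)\ge(a_l-a_i)(u_i)\ge(a_l-a_i)(\bar u)-2\Lambda\delta_I\ge-2\Lambda\delta_I.$$

By concavity, $G\ge-2\Lambda\delta_I$ on $U_I$, and then $G\ge\theta\delta_I/2$ on the set $(1-\eta/8)\bar u+(\eta/8)U_I$.

Since $I$ is not thin, we can successively pick $d+1$ points of $U_I$, each at distance more than $\eta$ from the affine hull of its predecessors. The volume of $U_I$ is thus at least $\eta^d/d!$. As $F_c-F_b\ge G_+$ on $U$, we obtain

$$\int_U(F_c-F_b)\ge\frac{\theta}{2\,d!}\Big(\frac{\eta^2}8\Big)^d\delta_I.$$

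*Step 3: summation.* Split $\{1,\dots,r\}$ from left to right into intervals as in Step 2, possibly followed by one thin interval. The integrals telescope, and $U$ has volume at most $2^d$. Therefore

$$\sum_{i=1}^r\delta_i\le\Big(2\Lambda^p+2^{d+1}d!\,\theta^{-1}(8/\eta^2)^d\Big)\sup_U(F_r-F_0).$$

Since $\Lambda\ge2$, the factor is at most $\Lambda^{p_d}$ for some $p_d$ depending only on $d$. ∎

**Lemma 4** *Let $Z\subset\mathbb R^d$ be nonempty, closed and convex. Let $z_1,\dots,z_r\in\mathbb R^d$, $\delta_l>0$ and $\Lambda\ge2$ satisfy*

$$\operatorname{dist}\big(z_l,\operatorname{conv}(Z\cup\{z_{l+1},\dots,z_r\})\big)\ge\delta_l\quad(l\le r),\qquad\|z_{l+1}-z_l\|\le\Lambda\delta_l\quad(l<r).$$

*Then $\sum_l\delta_l\le\Lambda^{p_d}\max_l\operatorname{dist}(z_l,Z)$.*

*Proof* Let $Z_0$ be the convex hull of the projections of the $z_l$ onto $Z$. Let $U$ be the unit ball, $F_0$ the support function of $Z_0$, and $a_i=\langle\cdot\mid z_{r+1-i}\rangle$. For $l=r+1-i$,

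$$\max_U(a_i-F_{i-1})=\operatorname{dist}\big(z_l,\operatorname{conv}(Z_0\cup\{z_{l+1},\dots,z_r\})\big)\ge\delta_l.$$

Moreover, $\sup_U(F_r-F_0)=\max_l\operatorname{dist}(z_l,Z)$. Apply Lemma 3 with the $\delta_l$ in reverse order. ∎

### 4.2 Convergence of the Iterates

**Assumption 2** One of the following holds:

1. The schedule satisfies (L).
2. The schedule satisfies (P) and the instance is semi-algebraic.

**Proposition 1** *Under Assumptions 1 and 2, the sequences generated by (4) have the following properties.*

1. *$\Phi(y_n)\to\Phi_*$ and $x_n\to\hat x$.*
2. *If $S=\emptyset$, then $\|y_n\|\to+\infty$.*
3. *If $S\ne\emptyset$, then $\sum_n\|y_{n+1}-y_n\|<+\infty$ and $(y_n)_{n\in\mathbb N}$ converges to some $\hat y\in S$.*

*Proof* We write $2^{o(m)}$ for a quantity that is $O(2^{\eta m})$ for every $\eta>0$. Constants denoted by $C$ do not depend on $m$. Set

$$C_0=\sqrt{8/\varepsilon},\qquad\kappa_m=\max_{1\le k\le2^{m+2}}T_k/k\ \ge1.$$

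The sequence $(\kappa_m)$ is nondecreasing. It is bounded under (L), and $\kappa_m\le2^{o(m)}$ under (P).

*Step 1: one iterate per dyadic scale.* The interval $[n_{2^m},n_{2^{m+1}}[$ consists of $2^m$ sweeps. By the Cauchy–Schwarz inequality, the sum of $\rho$ over these sweeps is at most $\rho(n_{2^m},n_{2^{m+1}})$. Choose one with the smallest value, call this value $\rho_m$, and let $b_m$ be its right endpoint. Define

$$z_m=y_{b_m},\qquad D_m=\Phi(z_m)-\Phi(z_{m+1}),\qquad\sigma_m=\sqrt{2^mD_m}.$$

We have $t_{b_{m+1}}\le4\kappa_m2^m$ and, for $m\ge1$, $[n_{2^m},n_{2^{m+1}}[\ \subset[b_{m-1},b_{m+1}[$. Together with Lemma 2, this gives

$$\ell(b_m,b_{m+1})\le C_0\sqrt{\kappa_m}\,\sigma_m, \tag{8}$$

$$\rho_m\le C_02^{-m}\sqrt{\kappa_m}\,(\sigma_{m-1}+\sigma_m)\qquad(m\ge1), \tag{9}$$

$$(\forall z\in\mathbb R^M)\quad\Phi(z_m)-\Phi(z)\le2\sqrt J\rho_m\|z-z_m\|+3\rho_m^2. \tag{10}$$

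Let $R_m=C_0\sqrt{\kappa_m}\sum_{i\le m}\sigma_i$. By (8), $\ell(b_0,b_{m+1})\le R_m$.

*Step 2: an implicit bound on $R_m$.* Let $\lambda\le\lim_n\Phi(y_n)$ be such that $Z=\{\Phi\le\lambda\}$ is nonempty, and define

$$\omega(R)=\sup\{\operatorname{dist}(y,Z):\Phi(y)\le\Phi(z_0),\ \|y-z_0\|\le R\}.$$

We claim that, with $q=p_M+1$,

$$R_m\le C\kappa_m^{q}\big(1+\omega(R_m)\big). \tag{11}$$

Choose $m_0\ge1$ such that $54C_0^2\kappa_i\le2^i$ for all $i\ge m_0$. Call an index $i\ge m_0$ *regular* if $\sigma_i>\sigma_{i-1}/2$. For such an index, (9) gives $\rho_i\le3C_02^{-i}\sqrt{\kappa_i}\,\sigma_i$, hence $3\rho_i^2\le D_i/2$. By (10),

$$\Phi(z)\le\Phi(z_{i+1})\quad\Longrightarrow\quad\|z-z_i\|\ge\frac{\sigma_i}{12C_0\sqrt{J\kappa_i}}. \tag{12}$$

Fix $m$, let $i_1<\dots<i_r$ be the regular indices not exceeding $m$, and set

$$\delta_l=\frac{\sigma_{i_l}}{12C_0\sqrt{J\kappa_m}},\qquad\Lambda=24C_0^2\sqrt J\,\kappa_m.$$

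At each nonregular index $i\ge m_0$ we have $\sigma_i\le\sigma_{i-1}/2$. Summing geometric series and using (8), we get

$$\|z_{i_{l+1}}-z_{i_l}\|\le2C_0\sqrt{\kappa_m}\,\sigma_{i_l}=\Lambda\delta_l,\qquad R_m\le C\sqrt{\kappa_m}+\Lambda\sum_{l=1}^r\delta_l.$$

The convex set $\{\Phi\le\Phi(z_{i_l+1})\}$ contains $Z$ and $z_{i_{l+1}},\dots,z_{i_r}$. By (12), its distance to $z_{i_l}$ is at least $\delta_l$. Lemma 4 gives $\sum_l\delta_l\le\Lambda^{p_M}\omega(R_m)$, which proves (11).

*Step 3: growth of $R_m$.* We first show that $\omega(R)=o(R)$. Suppose that $\Phi(u_i)\le\Phi(z_0)$, $\|u_i\|\to+\infty$ and $u_i/\|u_i\|\to e$. Fix $z\in Z$. By (F1), $z+\|u_i\|e\in Z$, so $\operatorname{dist}(u_i,Z)=o(\|u_i\|)$. The assertion follows by compactness of the unit sphere.

Under (L), inequality (11) now shows that $(R_m)$ is bounded.

In the semi-algebraic case, $\Phi$, $Z$ and $\omega$ are semi-algebraic. By (F2), $1+\omega(R)\le C(1+R)^{1-\nu}$ for some $\nu\in]0,1]$. Then (11) yields $1+R_m\le C\kappa_m^{q/\nu}$.

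In both cases, since $\rho_m\le2^{-m}R_m$ by (9),

$$\|z_m\|\le2^{o(m)},\qquad\rho_m\le2^{-m}\,2^{o(m)}. \tag{13}$$

*Step 4: assertions 1 and 2.* Suppose that $\lim_n\Phi(y_n)>\Phi_*$. Choose $\lambda$ strictly between these two numbers, and fix $z\in Z$. Then (10) and (13) give $\lim_m\Phi(z_m)\le\Phi(z)\le\lambda$, a contradiction. Thus $\Phi(y_n)\to\Phi_*$, and $x_n\to\hat x$ by Lemma 1. By lower semicontinuity, every cluster point of $(y_n)$ belongs to $S$. This proves assertion 2.

*Step 5: assertion 3.* Take $\lambda=\Phi_*$, so that $Z=S$. Under (L), the boundedness of $(R_m)$ gives $\sum_m\sigma_m<+\infty$ and finite length.

In the semi-algebraic case, let $e_m=\Phi(z_m)-\Phi_*$. By (10),

$$e_m\le2\sqrt J\rho_m\operatorname{dist}(z_m,S)+3\rho_m^2, \tag{14}$$

so (13) gives $e_m\le2^{-m}2^{o(m)}$. Apply (F3) on the set $\{(y,e):\Phi(y)\le\Phi_*+e\}$, with $\psi_1(y,e)=\operatorname{dist}(y,S)$ and $\psi_2(y,e)=e$. We obtain $\operatorname{dist}(z_m,S)\le2^{-\beta m}2^{o(m)}$ for some $\beta\in]0,1]$. Substituting this into (14), and using (8) with $D_m\le e_m$, gives

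$$e_m\le2^{-(1+\beta)m}\,2^{o(m)},\qquad\ell(b_m,b_{m+1})\le2^{-\beta m/2}\,2^{o(m)}. \tag{15}$$

The length is again finite. In both cases $(y_n)$ converges, and its limit lies in $S$ by Step 4. ∎

*Remark 2* By Remark 1, either case of Proposition 1 contains [1, Proposition 1]. The proof concerns a single trajectory, so the schedule may be chosen adaptively from the iterates.

### 4.3 Convergence Rates

**Proposition 2** *Suppose that Assumptions 1 and 2 hold and that $S\neq\emptyset$. Then*

$$\Phi(y_n)-\Phi_*=o(t_n^{-1}),\qquad\|x_n-\hat x\|=o(t_n^{-1/2}).$$

*If the instance is semi-algebraic, there exists $\alpha>0$ such that*

$$\|y_n-\hat y\|=O(t_n^{-\alpha}),\qquad\|x_n-\hat x\|=O(t_n^{-1/2-\alpha}).$$

*Proof* For $b_m\le n<b_{m+1}$, we have $t_n\le4\kappa_m2^m$, $\Phi(y_n)\le\Phi(z_m)$, and $\|y_n-\hat y\|\le\sum_{i\ge m}\ell(b_i,b_{i+1})$.

Under (L), $\sigma_m\to0$, so $\rho_m=o(2^{-m})$ by (9). Then (10) with $z=\hat y$ gives $\Phi(y_n)-\Phi_*=o(t_n^{-1})$.

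In the semi-algebraic case, (15) gives $\|y_n-\hat y\|=O(t_n^{-\alpha})$ and $\Phi(y_n)-\Phi_*=O(t_n^{-1-2\alpha})$ with $\alpha=\beta/3$. The primal estimates follow from Lemma 1. ∎

*Remark 3* In the setting of [1] we have $t_n\ge\varepsilon n$. The general primal exponent, which [1, Proposition 2] shows to be positive, can thus be taken larger than $1/2$.

## 5 Necessity of the Conditions

### 5.1 Test Model

Our counterexamples contain a slow variable, which can advance only by a bounded amount per sweep, and a fast variable, which moves at every activation of one block. The slow variable determines the force acting on the fast one. A related mechanism, based on oscillating partial minimizers, appears in the counterexample of Bolte and Pauwels [5] for exact block minimization.

Let $J\ge2$, fix a schedule with all $T_k$ finite, and fix a block $i$. Write $y^i=(v,w^i)\in\mathbb R^2$ and $y^j=w^j\in\mathbb R$ for $j\neq i$. Take

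$$N=J-1,\quad f=0,\quad\tilde x=0,\quad B_j=I,\quad\mu=\frac1{3J},\quad A^\top y=\sqrt\mu\,(w^j-w^i)_{j\ne i}.$$

Let $h_j=\iota_{\{0\}}$ for $j\neq i$, and $h_i=\Psi^*$, where $\Psi\in\Gamma_0(\mathbb R^2)$ attains the minimum value 0. Then $\|A_j\|\le1$, $g(0)=0$, and

$$\Phi(y)=\frac\mu2\sum_{j\ne i}(w^j-w^i)^2+\Psi(v,w^i)$$

has a minimizer. We start from $v_0=1$ and $w_0^j=1$ for all $j$. An activation of a block $j\ne i$ reads

$$w_{n+1}^j=w_n^j+\gamma_n\mu(w_n^i-w_n^j). \tag{16}$$

An activation of block $i$ reads

$$v_{n+1}=v_n-\gamma_n\zeta_n,\qquad w^i_{n+1}=w^i_n+\gamma_n\mu\sum_{j\ne i}(w^j_n-w^i_n)-\gamma_n\xi_n, \tag{17}$$

with $(\zeta_n,\xi_n)\in\partial\Psi(v_{n+1},w^i_{n+1})$. Apart from the term $\gamma_n\xi_n$, the updates of the $w^j$ are convex combinations.

**Lemma 5** *Let $\lambda\in]0,1]$ and $c>0$.*

1. *Suppose that $\xi_n\le c$ whenever $j_n=i$ and $w^i_{n+1}<\lambda$. If $\min_jw^j\ge\lambda$ at the start of a sweep, then $\min_jw^j\ge\lambda-6Jc$ up to and including its end.*
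2. *Suppose that $\xi_n\ge c$ whenever $j_n=i$ and $w^i_{n+1}>\lambda$. Then $\max_jw_n^j\le1$ for all $n$, and $\max_jw_n^j<3\lambda/2$ for all $n\ge\bar n(\lambda,c)$. The index $\bar n(\lambda,c)$ depends only on $\lambda$, $c$ and the schedule.*

*Proof* 1. Set $d^j=\lambda-w^j$ and $X=6Jc=2c/\mu$. An activation of $i$ produces either $d^i\le0$, or a value exceeding the corresponding convex combination of the $d^j$ by at most $\gamma_nc$.

Let $j_*$ be the block activated last in the sweep. By minimality of the sweep, its weight there is less than 3. If $j_*=i$, all the $d^j$ remain at most $3c\le X$.

Suppose that $j_*\neq i$. As long as all the $d^j$ are at most $X$, (16) gives $d^{j_*}\le3\mu X\le X/2$. An activation of $i$ then produces

$$d^i\le X-\gamma_n\mu X/2+\gamma_nc=X.$$

The other activations also preserve the bound $X$, and the claim follows by induction.

2. Let $W\ge\lambda$ bound all the $w^j$ from above at the start of a sweep. By (16) and (17), it remains an upper bound forever. Set $d^j=W-w^j\geq 0$, $r=\min\{c,W-\lambda\}$ and $\vartheta=1-e^{-\mu}$.

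At an activation of $i$, either $d^i_{n+1}\ge r$, or $d^i_{n+1}\ge(1-\gamma_n\mu(J-1))d^i_n+\gamma_nc$. In both cases,

$$(r-d^i_{n+1})_+\le(1-\gamma_n\mu)(r-d^i_n)_+.$$

After one sweep, $d^i\ge\vartheta r$ therefore holds permanently. From then on, an activation of $j\ne i$ gives

$$(\vartheta r-d^j_{n+1})_+\le(1-\gamma_n\mu)(\vartheta r-d^j_n)_+.$$

After a second sweep, all the $d^j$ are at least $\vartheta^2r$. So every two sweeps, $W$ can be replaced by $W-\vartheta^2\min\{c,W-\lambda\}$. Started at $W=1$, this recursion converges to $\lambda$, and it does not involve $\Psi$. ∎

### 5.2 Counterexamples for a Prescribed Schedule

**Proposition 3** *Let a schedule be given.*

1. *If (L) fails, there is an instance satisfying (3), with every $h_j^*$ continuous on its domain, for which $(y_n)$ is bounded and does not converge to a point of $S$.*
2. *If (P) fails, there is a semi-algebraic instance with $S\ne\emptyset$ for which $(y_n)$ does not converge to a point of $S$.*

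*Proof* Suppose first that some $T_k$ is infinite. Then some block $i$ has a finite total weight $\Gamma$. Take $N=M_j=1$, $A_j=B_j=1$, $f=\iota_{\{0\}}$ and $h_j=\iota_{[-1,1]}$. This instance is semi-algebraic, satisfies (3), and has $\Phi(y)=\sum_j|y^j|$. Start from $y_0^i=\Gamma+1$, the other blocks being zero. The sequence is bounded and $y_n^i\ge1$ for all $n$, which proves both assertions in this case.

Assume now that all $T_k$ are finite. If $J=1$, then $T_k\le3k$ and there is nothing to prove. For $J\ge2$ we use the test model.

*Assertion 1.* Choose $i$ such that $\tau_i(0,n_k)/k$ is unbounded. Set $\lambda_m=4^{-m}$ and $k_0=\nu_0=0$. For $m\ge1$, recursively choose $k_m>k_{m-1}$ such that

$$\tau_i(0,n_{k_m})\ge t_{\nu_{m-1}}+192Jk_m/\lambda_m^2, \tag{18}$$

and then set $c_m=\lambda_m/(24Jk_m)$ and $\nu_m=\bar n(\lambda_m,c_m)$. Note that $c_{m+1}\le c_m/4$. Define

$$\Psi(v,w)=\iota_{[-1,1]\times[0,+\infty[}(v,w)+\sum_{m\ge1}c_m\Big[(w-\lambda_m)_++\Big(w-2\lambda_m+\tfrac12(-1)^m\lambda_mv\Big)_+\Big].$$

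This function belongs to $\Gamma_0(\mathbb R^2)$, is continuous on its domain, and vanishes on $[-1,1]\times\{0\}$. It is coercive, so $0\in\operatorname{int}\operatorname{dom}\Psi^*$ and (3) holds.

For $w>\lambda_m$, every subgradient of $\Psi(v,\cdot)$ is at least $c_m$. The second part of Lemma 5 gives $w_n^j\le1$ for all $n$, and

$$w_n^j<\tfrac32\lambda_{m-1}\qquad(m\geq1,\ n\ge\nu_{m-1}). \tag{19}$$

For $w<4\lambda_m$, the terms of index less than $m$ vanish, so every subgradient of $\Psi(v,\cdot)$ is at most $2\sum_{l\ge m}c_l\le4c_m$. Applying the first part of Lemma 5 to $k_m$ successive sweeps gives

$$w_n^j\ge4\lambda_m-24Jc_mk_m=3\lambda_m\qquad(n\le n_{k_m}). \tag{20}$$

In particular, $(y_n)$ is bounded.

Let $\nu_{m-1}\le n<n_{k_m}$ with $j_n=i$, and consider the second positive part in the $l$th term of $\Psi(\cdot,w^i_{n+1})$. By (19) it vanishes on $[-1,1]$ when $l<m$. By (20) it is affine on $[-1,1]$ when $l\ge m$. Thus $\Psi(\cdot,w^i_{n+1})$ is affine on $[-1,1]$, with slope

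$$\pi_m=\frac12\sum_{l\ge m}(-1)^lc_l\lambda_l,\qquad(-1)^m\pi_m\ge\frac{c_m\lambda_m}4=\frac{\lambda_m^2}{96Jk_m}.$$

Consequently, $v_{n+1}$ is the projection of $v_n-\gamma_n\pi_m$ onto $[-1,1]$. By (18), $|\pi_m|\,\tau_i(\nu_{m-1},n_{k_m})\ge2$. It follows that $v_{n_{k_m}}=(-1)^{m+1}$, so $(y_n)$ does not converge.

*Assertion 2.* Choose $\eta>0$ and $i$ such that $\tau_i(0,n_k)/k^{1+\eta}$ is unbounded. Let $p\ge4$ be an even integer with $2/(p-2)\le\eta$, let $\chi=1/(12Jp)$, and define

$$\Psi(v,w)=\begin{cases}\chi\,w_+^p/v&\text{if }v\ge1,\\+\infty&\text{otherwise.}\end{cases}$$

This function is lower-semicontinuous and semi-algebraic. It is convex, because $w_+^{p/2}$ is convex and $(s,v)\mapsto s^2/v$ is convex and nondecreasing in $s\ge0$.

For $w^i_{n+1}<\lambda$ we have $\xi_n\le\lambda^{p-1}/(12J)$. The first part of Lemma 5 therefore gives $w_n^j\ge\theta_k$ for $n\le n_k$, where $\theta_0=1$ and $\theta_{k+1}=\theta_k-\theta_k^{p-1}/2$.

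If $0<\theta\le1$ and $\theta-\theta^{p-1}/2\le\theta'\le\theta$, then $\theta'\ge\theta/2$, and the mean value theorem yields

$$(\theta')^{2-p}\le\theta^{2-p}+(p-2)2^{p-2}. \tag{21}$$

Hence $\theta_k^p\ge ck^{-p/(p-2)}\ge ck^{-1-\eta}$ for some $c>0$ and all $k\geq1$.

Finally, $\zeta_n\le-\chi(w^i_{n+1})^p/v_{n+1}^2$, so $(v_n)$ is nondecreasing. Summing (17) gives

$$v_{n_k}^3\ge\chi\,\theta_k^p\,\tau_i(0,n_k).$$

The right-hand side is unbounded, so $v_n\to+\infty$. ∎

Propositions 1 and 3 together give the announced characterization.

**Theorem 1** *Fix $J\ge1$ and a schedule in the sense of Definition 2.*

1. *The sequence $(y_n)$ converges to a point of $S$ for every instance with $S\ne\emptyset$ if and only if (L) holds. The equivalence remains true if one considers only the instances that satisfy (3) and have a bounded dual sequence.*
2. *The sequence $(y_n)$ converges to a point of $S$ for every semi-algebraic instance with $S\neq\emptyset$ if and only if (P) holds.*

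### 5.3 Semi-algebraic Problems with a Qualification Condition

The last instance in the proof of Proposition 3 has unbounded iterates. We now show that the exponent in (P) cannot be raised even if all the hypotheses of [1, Proposition 1] other than the quasi-cyclic rule are kept. Here the schedule is constructed along with the instance.

**Proposition 4** *Let $\eta>0$ and $J=3$. There exist a schedule with $\gamma_n\equiv1$ and $T_k=O(k^{1+\eta})$, and a semi-algebraic instance satisfying (3), with every $h_j^*$ continuous on its domain, for which $(y_n)$ is bounded and does not converge.*

*Proof* Let $p\ge4$ be even with $2/(p-2)\le\eta$, and let $\chi=1/(2p)$. Write $y^1=(v,u,w)$, $y^2=u'$ and $y^3=w'$. Take $f=0$, $\tilde x=0$, $B_j=I$, $A^\top y=(u'-u,w'-w)$, $h_2=h_3=\iota_{\{0\}}$, and

$$h_1^*(v,u,w)=\chi\Big(\frac{u^p}{2+v}+\frac{w^p}{2-v}\Big)\ \text{ if }|v|\le1,\qquad+\infty\ \text{ otherwise}.$$

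This function is convex, semi-algebraic, continuous on its closed domain, and coercive. As before, (3) holds. Start with all coordinates equal to 1.

Activating block 2 replaces $u'$ by $u$, and activating block 3 replaces $w'$ by $w$. Activating block 1 produces $(v^+,u,w)=\operatorname{prox}_{h_1^*}(v,u',w')$. Since $1\le2\pm v^+\le3$, the optimality conditions show that $u,w,u',w'$ stay in $]0,1]$ and that

$$u^{p-1}/6\le u'-u\le(u')^{p-1}/2,\qquad w^{p-1}/6\le w'-w\le(w')^{p-1}/2, \tag{22}$$

$$v^+>-1\quad\Longrightarrow\quad v^+\le v+\chi u^p-\chi w^p/9. \tag{23}$$

The $k$th sweep will be of one of two types. Type A repeats the pair of blocks $(1,2)$ exactly $\lceil k^\eta\rceil$ times and then activates block 3. Type B exchanges the roles of blocks 2 and 3. For any sequence of types, $T_k=O(k^{1+\eta})$.

Suppose that only type A is used from some sweep on, and consider sums over the subsequent activations of block 1. Each pair $(1,2)$ lowers $u'$ by at least $u^p/6$, so $\sum u^p<+\infty$. In contrast, $w'$ changes only once per sweep. By (21) and (22), $w^p\ge ck^{-1-\eta}$ at each activation of block 1 in the $k$th sweep, for some $c>0$. Hence $\sum w^p=+\infty$. By (23), $v$ must reach $-1$.

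By symmetry, $v$ reaches $1$ if only type B is used from some sweep on. Use type A until the end of a sweep in which $v$ reaches $-1$, then type B until the end of a sweep in which it reaches $1$, and repeat. The resulting sequence is bounded and does not converge. ∎

## 6 Conclusion

In finite dimension, and for step sizes in $]0,2-\varepsilon]$, we have characterized the schedules under which the dual block-coordinate forward-backward algorithm converges to a dual solution whenever one exists. The mean duration $T_k/k$ of a sweep must be bounded for general convex functions, and must grow subpolynomially for semi-algebraic ones. Under the same conditions, feasibility alone ensures the convergence of the primal iterates.

Two questions remain open. When semi-algebraicity and the qualification condition (3) are imposed together, (P) is sufficient and its exponent is optimal, but we have not classified the individual schedules that violate it. Step sizes approaching 2 are also outside our analysis.
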